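# Short proofs for crossvalidatory variable selection in the single-index model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kong & Xia (2007) stated two theorems on variable selection in the single-index model. We treat both by one elementary argument, based on the fact that local linear smoothers reproduce linear functions. Their consistency theorem for separated crossvalidation is proved for continuous and discrete covariates, under their assumptions supplemented by a Lipschitz kernel and bounded design densities. Their limit formula for leave-$m$-out crossvalidation needs correction. We derive the limit, assuming also that the conditional mean of the covariates is Lipschitz in the index and, if $m/n\to0$, that the index estimator satisfies a stability condition. For estimators with the least squares expansion the limit is that of linear regression, so no ratio $m/n\to c\in(0,1)$ gives consistency.

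*Some key words:* Consistency; Crossvalidation; Local linear smoother; Single-index model; Stability; Variable selection.

## 1. INTRODUCTION

Let a response $Y$ depend on covariates $X=(x_1,\ldots,x_p)^\top$ through one linear combination,
$$Y=g(T)+\varepsilon,\qquad T=X^\top\theta^0,\qquad E(\varepsilon\mid X)=0,\tag{1}$$
with the function $g$ and the unit vector $\theta^0$ unknown. Ichimura (1993), Härdle et al. (1993) and Xia et al. (2002) studied the estimation of $\theta^0$. Variable selection asks which of its entries vanish.

In linear regression, leave-$m$-out crossvalidation is consistent only if nearly all the data are held out (Shao, 1993; Zhang, 1993). In nonparametric regression, leaving out one observation suffices (Cheng & Tong, 1992; Yao & Tong, 1994); Yang (2007) discusses the contrast. For model (1), Kong & Xia (2007) gave a limit formula implying consistency when $m/n\to c\in[2/3,1)$. They also introduced separated crossvalidation and stated its consistency. The only proofs we know are their outlines. These use two lemmas of Xia & Tong (2006), an argument of Yao & Tong (1994), a theorem of Masry (1996), and moment and combinatorial calculations that are not printed.

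We use no result from the smoothing literature. The idea is to write each response as a linear function of the *fitted* index plus a remainder. The smoother reproduces the linear part exactly, and crude bounds on its weights control the rest, so the kernel is never expanded. The combinatorial calculation reduces to the variance of a mean in sampling without replacement. Beyond textbook probability and analysis, we need one inequality for $\ell_q$ norms.

Our statements differ from the originals in two respects. First, we assume a Lipschitz kernel and bounded densities. These conditions are usual in uniform approximations of kernel smoothers, but Kong & Xia do not list them. With them, we obtain the whole of their Theorem 2. Secondly, we prove a corrected form of their Theorem 1, under further conditions explained in §3.

Several ingredients are borrowed. The final comparison of variances in Theorem 2 is Kong & Xia's. Separating the error in the index from the error in the link goes back to Härdle et al. (1993). Arguments from polynomial reproduction and weight bounds are standard (Tsybakov, 2009, §1.6), as is the treatment of linear smoothers by quadratic forms (Li, 1987). For the role of stability, see Bousquet & Elisseeff (2002) and Lei (2025).

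## 2. CANDIDATE MODELS AND INDEX ESTIMATION

For a nonempty $\alpha\subseteq\{1,\ldots,p\}$ of size $d_\alpha$, a subscript $\alpha$ selects the corresponding coordinates. Let $\alpha_0$ be the support of $\theta^0$, and let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$. Fix a compact convex set $A$ of positive probability, and put $\mathcal A=\{i:X_i\in A\}$ and $n'=|\mathcal A|$. Kong & Xia take $n-n'=O(nh)$ for a bandwidth $h\to0$. For a fixed distribution this means $\mathrm{pr}(X\in A)=1$, which we need only in Theorem 1. Define
$$V_\alpha=g'(T)\{X_\alpha-E(X_\alpha\mid T)\},\qquad W_\alpha=E\{V_\alpha V_\alpha^\top1(X\in A)\}.$$

In model $\alpha$, write $X_{ji}=X_{j,\alpha}-X_{i,\alpha}$ and $K_{ij}=(nh)^{-1}K(X_{ji}^\top\theta/h)$. Let $a_i,a_i'$ minimize $\sum_jK_{ij}(Y_j-a_i-a_i'X_{ji}^\top\theta)^2$. The minimum average variance algorithm of Xia et al. (2002) sums these criteria over $i\in\mathcal A$, minimizes over $\theta$ with $K_{ij},a_i,a_i'$ held fixed, and normalizes. The estimate is a fixed point of this iteration.

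Before normalization the update is $\theta+\Gamma^{-1}S(\theta)$, where $\Gamma$ is the positive definite matrix of the least squares problem and
$$S(\theta)=\frac1n\sum_{i\in\mathcal A}a_i'\rho_i,\qquad \rho_i=\sum_jK_{ij}X_{ji}(Y_j-a_i-a_i'X_{ji}^\top\theta).\tag{2}$$
At a fixed point, $S(\theta)$ is a multiple of $\Gamma\theta$. The normal equations give $\theta^\top S(\theta)=0$, so the estimate solves $S(\theta)=0$.

## 3. SELECTION BY LEAVE-$m$-OUT CROSSVALIDATION

Here $n'=n$. Write $\operatorname{ave}$ for the average over all test sets $s$ of size $m$, and put $\operatorname{var}_s(y^s)=\operatorname{ave}|y^s-\operatorname{ave}y^s|^2$. From the observations outside $s$, compute a unit vector $\hat\theta^s$ estimating $\theta_\alpha^0$, and the local linear fit $\hat g_i^s(\theta)$ of $Y$ on $X_\alpha^\top\theta$ at observation $i$. The criterion is
$$\mathrm{CV}_\alpha(m)=\operatorname{ave}\frac1m\sum_{i\in s}\{Y_i-\hat g_i^s(\hat\theta^s)\}^2.$$
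Some splits can empty a kernel window, so a convention is needed. We replace by zero any fit that is undefined or exceeds $n$ in modulus.

Like Kong & Xia, we assume an expansion of the estimator,
$$\hat\theta^s-\theta_\alpha^0=\frac{\kappa}{n-m}W_\alpha^+\sum_{j\notin s}V_{\alpha,j}\varepsilon_j+\delta^s,\qquad\kappa\in\{1,-1\},\tag{3}$$
where $W_\alpha^+$ is the Moore–Penrose inverse. Least squares has $\kappa=1$ (Härdle et al., 1993). Kong & Xia's display (A1) has $\kappa=-1$, because it uses $E(X_\alpha\mid T)-X_\alpha$. We cover both signs.

**THEOREM 1.** *Let Assumptions A1–A5 in the Appendix hold, with $\mathrm{pr}(X\in A)=1$ and $E(X\mid T=t)$ Lipschitz in $t$. Let $h\propto n^{-1/5}$, $m/n\to c\in[0,1)$, $\alpha\supsetneq\alpha_0$ and $\delta_d=d_\alpha-d_{\alpha_0}$. In both models, suppose that (3) holds with the same $\kappa$, and that $\delta^s=o_p(n^{-1/2})$ uniformly outside a proportion $o_p(n^{-3})$ of the sets $s$. If $c=0$, suppose also that*
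$$\operatorname{var}_s(\delta^s)=o_p(m/n^2).\tag{4}$$
*Then*
$$\lim_{n\to\infty}\mathrm{pr}\{\mathrm{CV}_\alpha(m)>\mathrm{CV}_{\alpha_0}(m)\}=
\begin{cases}
\mathrm{pr}\left\{\chi^2(\delta_d)<\dfrac{2-c}{1-c}\,\delta_d\right\},&\kappa=1,\\[3mm]
\mathrm{pr}\left\{3\chi^2(\delta_d)>\dfrac{2-3c}{1-c}\,\delta_d\right\},&\kappa=-1.
\end{cases}$$

Kong & Xia's formula is the second line without the factor 3 in front of $\chi^2$, although that factor appears in their display (A2). Under their sign, the formula is therefore right for $c\ge2/3$ and wrong for $c<2/3$. The threshold $2/3$ itself comes from the sign. With $\kappa=1$ we recover the linear regression limit of Zhang (1993), which is below one for every $c<1$.

For $c>0$, condition (4) follows from the other hypotheses. For $c=0$ it is an extra assumption, which we have not verified for the minimum average variance estimate. A remark in the Appendix shows that it cannot simply be dropped for estimators known only through (3).

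## 4. SELECTION BY SEPARATED CROSSVALIDATION

Let $d\notin\alpha$ and $\beta=\alpha\cup\{d\}\supseteq\alpha_0$. Let $\hat\theta_\beta^{\setminus i}$ be the minimum average variance estimate in model $\beta$, computed without observation $i$ and with $h\propto n^{-1/5}$. Denote its subvector indexed by $\alpha$ by $\hat\theta_\alpha^{\setminus i}$.

Predict $Y_i$ from the other observations by two local linear fits. The first uses $X_\alpha^\top\hat\theta_\alpha^{\setminus i}$ and bandwidth $h$. The second uses the pair $(X_\alpha^\top\hat\theta_\alpha^{\setminus i},x_d)$. For continuous $x_d$, it has a product kernel and bandwidth $h_1\propto n^{-1/6}$. For discrete $x_d$, it is a one-dimensional fit within each level, with $h_1=h$. Let $\mathrm{CV}_\alpha$ and $\mathrm{CV}_{\alpha,d}$ be the respective mean squared prediction errors over $i\in\mathcal A$. The method retains $x_d$ when $\mathrm{CV}_{\alpha,d}<\mathrm{CV}_\alpha$.

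**THEOREM 2.** *Let Assumptions A1–A7 in the Appendix hold, with the bandwidths above, and let $\max_i|\hat\theta_\beta^{\setminus i}-\theta_\beta^0|=O_p(n^{-1/2})$.*

*(i) If $\alpha\cup\{d\}=\alpha_0$, then $\mathrm{pr}(\mathrm{CV}_{\alpha,d}<\mathrm{CV}_\alpha)\to1$.*

*(ii) If $\alpha_0\subseteq\alpha$, then $\mathrm{pr}(\mathrm{CV}_{\alpha,d}>\mathrm{CV}_\alpha)\to1$.*

The condition on the estimator is weaker than the uniform expansion assumed by Kong & Xia. It follows from (3) with $m=1$ and either sign, since $\max_i|\varepsilon_i|=O_p(n^{1/2})$. Stability is not assumed here; it is proved in Lemma 4.

## APPENDIX

### *Assumptions and proofs*

*Assumption* A1. The vector $X$ is bounded. The index $T$ has a bounded density, which is bounded away from zero on $\{x^\top\theta^0:x\in A\}$.

*Assumption* A2. The function $g$ is twice continuously differentiable on a compact interval containing the support of $T$.

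*Assumption* A3. The kernel $K$ is a Lipschitz, symmetric, compactly supported density, scaled so that $\int t^2K(t)\,dt=1$.

*Assumption* A4. Given $X$, the error has mean zero and constant variance $\sigma^2\in(0,\infty)$.

*Assumption* A5. The matrix $W_\beta$ has rank $d_\beta-1$ whenever $\beta\supseteq\alpha_0$.

*Assumption* A6. In Theorem 2(i), $E[\{Y-E(Y\mid X_\alpha^\top\theta_\alpha^0)\}^2\mid X\in A]>\sigma^2$.

*Assumption* A7. The pair $(X_\alpha^\top\theta_\alpha^0,x_d)$ has a bounded density, which is bounded away from zero on $\{x_\alpha^\top\theta_\alpha^0:x\in A\}\times A_d$. For continuous $x_d$, $A_d=\{x_d:x\in A\}$. For discrete $x_d$, $A_d$ is its finite set of at least two levels, with counting measure.

When $\mathrm{pr}(X\in A)=1$, these add to Kong & Xia's assumptions only the Lipschitz condition, the upper bounds on densities, and the exclusion of the degenerate cases $\sigma=0$ and constant $x_d$.

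We handle the three smoothers together. Let $Z_j(\theta)\in\mathbb R^k$, with $k=1$ or $2$, be the smoothing variable, and put $Z_j=Z_j(\theta_\alpha^0)$. For the fit within levels, local sums and counts are taken within a level. Write $h$ for the bandwidth of the smoother under discussion, so that $nh^k\asymp h^{-4}$ in every case. Put
$$\Delta=\theta-\theta_\alpha^0,\qquad r=n^{-1/2}\log n=o(h^2),\qquad B=\{\theta:|\Delta|\le r\}.$$
Suprema and Lipschitz constants refer to $\theta\in B$. The letter $C$ denotes constants that do not depend on $n,i,j,s$. We write $U\lesssim a$ if $(E|U|^2)^{1/2}\le a(\log n)^C$, and $\tilde O_p$ for $O_p$ up to a power of $\log n$.

With $K$ read as a product kernel when $k=2$, let
$$K_{ij}=\frac1{nh^k}K\left\{\frac{Z_j(\theta)-Z_i(\theta)}h\right\},\quad z_{ij}=\begin{pmatrix}1\\ \{Z_j(\theta)-Z_i(\theta)\}/h\end{pmatrix},\quad G_i=\sum_{j\notin s}K_{ij}z_{ij}z_{ij}^\top.$$
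The fit is $\hat g_i(\theta)=\sum_jw_{ij}(\theta)Y_j$, where $w_{ij}$ is the first entry of $G_i^{-1}z_{ij}K_{ij}$ for $j\notin s$, and zero for $j\in s$. A superscript $0$ on a weight means evaluation at $\theta_\alpha^0$.

**LEMMA 1.** *Fix $c'<1$ and a set $s$ with $|s|\le c'n$. For large $n$, the following hold on an event of probability at least $1-n^{-4}$, determined by the $Z_j$ and the levels, if any. Every ball of radius $h$ contains at most $Ch^{-4}$ of the $Z_j$. For all $i\in\mathcal A$ and $\theta\in B$, we have $\|G_i^{-1}\|\le C$ and*
$$|w_{ij}|\le Ch^4,\qquad\operatorname{Lip}(w_{ij})\le Ch^3,\qquad w_{ij}=0\ \text{ unless }|Z_j-Z_i|\le Ch.\tag{5}$$

*Proof.* The density of $Z$ is bounded, and is bounded below on an interval or rectangle $\mathcal R$ containing every $Z_i$ with $i\in\mathcal A$. Tile $\mathbb R^k$ by cubes of side $\eta h$, with $\eta$ small and fixed. By the binomial Chernoff bound, except with probability $Cn\exp(-h^{-4}/C)$, every tile contains at most $Ch^{-4}$ points and every tile inside $\mathcal R$ contains at least $h^{-4}/C$ training points.

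The kernel is bounded below on $J$ and $-J$ for some interval $J\subset(0,\infty)$. For small $h$, one of the $2^k$ cubes $Z_i+h\prod(\pm J)$ lies in $\mathcal R$. Inside it, take the tiles at the $k+1$ vertices of a fixed nondegenerate simplex, scaled by $h$. Varying $\theta$ moves their points by $O(r)=o(h)$, so these tiles alone give $G_i\ge I/C$.

Only $O(h^{-4})$ indices $j$ contribute to $G_i$. For these, $h^{-4}K_{ij}$ and $z_{ij}$ are bounded and have Lipschitz constants $O(1/h)$. The same then holds for $G_i$, for $G_i^{-1}$ and for $h^{-4}w_{ij}$. $\square$

Call $s$ *regular* on this event. In moment bounds, weights are set to zero when $s$ is not regular.

For $k=1$, bounded $\psi$ and bounded, compactly supported $\phi$,
$$\frac1{nh}\sum_j\phi\left(\frac{Z_j-Z_i}h\right)\psi(X_j)=f_i\,E\{\psi(X)\mid Z=Z_i\}\int\phi+o_p(1),\tag{6}$$
where $f_i$ is the density of $Z$ at $Z_i$. Indeed, given $X_i$, the variance is $O\{1/(nh)\}$, and the mean converges almost surely by Lebesgue's differentiation theorem. Within levels we use only $\psi=1$, and $f_i$ is the joint density at $(Z_i,x_{i,d})$. In particular, if $|s|\le1$ and $i\in\mathcal A$, then $G_i=f_iI+o_p(1)$ at $\theta_\alpha^0$, and $w_{ij}^0=K_{ij}^0\{1/f_i+o_p(1)\}$ uniformly in $j$. The quantities to which we apply (6) are bounded for regular $s$ and identically distributed in $i$. Their limits may therefore be averaged over $i\in\mathcal A$.

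Call a smoother *correct* if it involves every covariate in $\alpha_0$. For a correct smoother, the key identity is
$$Y_j=g(T_i)+g'(T_i)(T_j-T_i+X_{ji}^\top\Delta)+y_{ij}(\theta),\qquad y_{ij}(\theta)=Q_{ij}+\varepsilon_j-g'(T_i)X_{ji}^\top\Delta.\tag{7}$$
Here $Q_{ij}=g(T_j)-g(T_i)-g'(T_i)(T_j-T_i)$ is free of $\theta$, and is $O(h^2)$ in the kernel window. The first two terms in (7) form an affine function of $Z_j(\theta)-Z_i(\theta)$, which the smoother reproduces. Hence
$$\hat g_i(\theta)-g(T_i)=\sum_jw_{ij}(\theta)y_{ij}(\theta).$$

A *linear form* will mean $F(\theta)=\gamma_0(\theta)+\sum_j\gamma_j(\theta)\varepsilon_j$, with coefficients determined by the covariates. Define the seminorm $\lambda(F)=\{E\sum_{j\ge0}\operatorname{Lip}(\gamma_j)^2\}^{1/2}$.

**LEMMA 2.** *For a correct smoother, and any covariate-dependent weights satisfying (5),*
$$\sum_jw_{ij}(\theta)y_{ij}(\theta)=e_i+\hat V_i^\top\Delta+R_i(\theta),$$
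*where $e_i=\sum_jw_{ij}^0(Q_{ij}+\varepsilon_j)$ and $\hat V_i=-g'(T_i)\sum_jw_{ij}^0X_{ji}$. Moreover $Ee_i^2\le Ch^4$, $|\hat V_i|\le C$, $R_i(\theta_\alpha^0)=0$ and $\lambda(R_i)\le Ch$.*

*Proof.* The remainder is $R_i=\sum_j(w_{ij}-w_{ij}^0)y_{ij}$, and each sum has $O(h^{-4})$ terms. Thus the coefficients of $R_i$ satisfy $\operatorname{Lip}(\gamma_0)\le Ch^{-4}h^3(h^2+r)\le Ch$ and $\sum_{j\ge1}\operatorname{Lip}(\gamma_j)^2\le Ch^{-4}h^6$. The other bounds follow directly from (5). $\square$

To substitute an estimate for $\theta$, we use the seminorm
$$[F]=\sup_{\theta,\theta'\in B}\frac{|F(\theta)-F(\theta')|}{|\theta-\theta'|+n^{-1}}.$$
It satisfies $\sup|F-F(\theta_\alpha^0)|\le2r[F]$ and $[FG]\le[F]\sup|G|+[G]\sup|F|$.

**LEMMA 3.** *A linear form satisfies $[F]\lesssim\lambda(F)$. If each $F_i$ is a linear form not involving $\varepsilon_i$, then $[\sum_i\varepsilon_iF_i]\lesssim\{\sum_i\lambda(F_i)^2\}^{1/2}$.*

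*Proof.* We use Nemirovski's argument. For $q\ge2$,
$$\|x+y\|_q^2\le\|x\|_q^2+y^\top\nabla\|x\|_q^2+(q-1)\|y\|_q^2$$
(Dümbgen et al., 2010, Lemma 2.1). By induction, $E\|\sum_jD_j\|_q^2\le q\sum_jE\|D_j\|_q^2$ for martingale differences $D_j$.

Take an $n^{-3}$-net of $B$ with at most $Cn^{3p}$ points, and put $q=\log n$. Let $\|F\|$ be the $\ell_q$ norm of the quotients defining $[F]$, over pairs in the net. Then $\|F\|\le C\operatorname{Lip}(F)$ and $[F]\le2\|F\|+2n^{-2}\operatorname{Lip}(F)$.

Condition on the covariates. The martingale inequality gives $E\|F\|^2\le Cq\sum_j\operatorname{Lip}(\gamma_j)^2$. For the second assertion, let $\gamma_{ij}$ be the coefficients of $F_i$, and split the double sum into $j<i$ and $j>i$. The parts are martingales in increasing and decreasing order of $i$, respectively. Applying the inequality to the outer and then the inner sum gives the bound $Cq^2\sum_{i,j}\operatorname{Lip}(\gamma_{ij})^2$. There are at most $n^2$ summands, so Cauchy–Schwarz bounds the contribution of the term $n^{-2}\operatorname{Lip}$ by the same quantities. $\square$

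Finally, suppose that $F^s(\theta_\alpha^0)=0$, $\hat\theta^s\in B$ and $\operatorname{var}_s(\hat\theta^s)=O_p(m/n^2)$. Comparing each $\hat\theta^s$ with $\operatorname{ave}\hat\theta^s$ and using Cauchy–Schwarz gives
$$|\operatorname{ave}F^s(\hat\theta^s)|\le2r[\operatorname{ave}F^s]+O_p(m^{1/2}/n)\,(\operatorname{ave}[F^s]^2)^{1/2}.\tag{8}$$

***Proof of Theorem 1.*** Drop the subscript $\alpha$ from $V$ and $W$. Write $V=LU$, where the $d_\alpha-1$ entries of $U$ are an orthonormal basis, in $L^2$, for the span of the entries of $V$. Choose this basis to extend one for $\alpha_0$. Put $\xi_j=U_j\varepsilon_j$, and denote its means over the sample, over $s$ and over $s^c$ by $\bar\xi$, $\bar\xi_s$ and $\bar\xi_{s^c}$. Since $W=LL^\top$, (3) gives
$$t^s:=L^\top(\hat\theta^s-\theta_\alpha^0)=\kappa\bar\xi_{s^c}+L^\top\delta^s.$$
Let $\nu=(n-1)^{-1}\sum_j|\xi_j-\bar\xi|^2$, which tends in probability to $\sigma^2(d_\alpha-1)$. Sampling without replacement gives
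$$\operatorname{var}_s(\bar\xi_{s^c})=\frac{m\nu}{n(n-m)},\qquad\bar\xi_s-\bar\xi=-\frac{n-m}m(\bar\xi_{s^c}-\bar\xi).\tag{9}$$

*Step* 1: *exceptional splits.* A uniform $s$ is a Bernoulli$(m/n)$ sample conditioned to have its modal size $m$, an event of probability at least $1/(n+1)$. For the Bernoulli sample, Hoeffding's (1963) inequality states that
$$\mathrm{pr}\Big[\Big|\sum_j\{1(j\in s)-m/n\}y_j\Big|>t\Big]\le2\exp\Big(-2t^2\Big/\sum_jy_j^2\Big).$$
Apply this, given the data, to each coordinate of $\xi_j$, with $t=n^{1/2}(\log n)^{3/4}$. Since $\sum_j|\xi_j|^2=O_p(n)$, it follows from (3) and Lemma 1 that all but a proportion $o_p(n^{-3})$ of the splits are regular and have $\hat\theta^s\in B$. On those splits the fits are uniformly $O_p(n^{1/2})$, so the convention of §3 is inactive.

Replace $\hat\theta^s$ by $\theta_\alpha^0$ whenever it lies outside $B$, redefining $\delta^s$ by (3). On irregular splits replace the fit by $g(T_i)+V_i^\top\Delta$. All squared errors are uniformly $O_p(n^2)$, so the criterion changes by $o_p(1/n)$. As $\max_s|\delta^s|=O_p(1)$ before and after the change, we now have, for every $c$,
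$$\operatorname{ave}|\delta^s|^2=o_p(1/n),\qquad\operatorname{var}_s(\delta^s)=o_p(m/n^2),\qquad\operatorname{var}_s(\hat\theta^s)=O_p(m/n^2).\tag{10}$$

*Step* 2: *reduction to linear regression.* For regular $s$, and given $T_1,\ldots,T_n$, the difference
$$V_i-\hat V_i=g'(T_i)\sum_jw_{ij}^0\{X_{j,\alpha}-E(X_\alpha\mid T=T_i)\}$$
has mean $O(h)$ and variance $O(h^4)$. We may thus replace $\hat V_i$ by $V_i$ in Lemma 2 and keep $\lambda(R_i)\le Ch$. On irregular splits take $e_i=R_i=0$.

The quantity $\mathrm{RSS}=\operatorname{ave}m^{-1}\sum_{i\in s}(\varepsilon_i-e_i^s)^2$ is the same for $\alpha$ and $\alpha_0$. Expanding the square, with the superscript $s$ suppressed,
$$\{Y_i-\hat g_i(\theta)\}^2=(\varepsilon_i-e_i)^2-2\varepsilon_iV_i^\top\Delta+\Delta^\top W\Delta+R_i(2e_i+2V_i^\top\Delta+R_i)+\Phi_i,$$
$$\Phi_i=-2\varepsilon_iR_i+2e_iV_i^\top\Delta+\Delta^\top(V_iV_i^\top-W)\Delta.$$
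Lemma 3 gives $\sup|R_i|\lesssim hn^{-1/2}$. The fourth term therefore contributes $\tilde O_p(h^3n^{-1/2})=o_p(1/n)$ to the criterion.

For $F^s=m^{-1}\sum_{i\in s}\Phi_i^s$, we claim that
$$[F^s]\lesssim hm^{-1/2},\qquad[\operatorname{ave}F^s]\lesssim hn^{-1/2}.$$
Note that $\operatorname{ave}F^s=n^{-1}\sum_i\bar\Phi_i$, where the bar averages over the sets containing $i$. For the first part of $\Phi_i$, both bounds follow from Lemma 3, because $R_i^s$ does not involve $\varepsilon_i$ when $i\in s$. For the second part, the vectors $e_i^sV_i$ have root mean square $O(h^2)$ and are orthogonal for distinct $i$. Indeed, $E(e_i^se_l^{s'}\mid X_1,\ldots,X_n)$ depends only on the $T_j$, while $E(V_i^\top V_l\mid T_1,\ldots,T_n)=0$ for $i\ne l$. For the third part, the matrices $V_iV_i^\top-W$ are independent, bounded and centred, and $r\le h$.

By (8), the $\Phi_i$ contribute $\tilde O_p(h/n)$. Hence
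$$\mathrm{CV}_\alpha(m)-\mathrm{RSS}=\operatorname{ave}(|t^s|^2-2\bar\xi_s^\top t^s)+o_p(1/n).\tag{11}$$

*Step* 3: *the limit.* By (9) and (10),
$$|\operatorname{ave}\bar\xi_s^\top L^\top\delta^s|\le C|\bar\xi|\,|\operatorname{ave}\delta^s|+C\{\operatorname{var}_s(\bar\xi_s)\operatorname{var}_s(\delta^s)\}^{1/2}=o_p(1/n).$$
Also $\operatorname{ave}|t^s|^2=\operatorname{ave}|\bar\xi_{s^c}|^2+o_p(1/n)$. We may therefore put $t^s=\kappa\bar\xi_{s^c}$ in (11), and (9) gives
$$n\{\mathrm{CV}_\alpha(m)-\mathrm{RSS}\}=(1-2\kappa)n|\bar\xi|^2+\Big(2\kappa+\frac m{n-m}\Big)\nu+o_p(1).$$
Subtracting the same formula for $\alpha_0$ leaves the $\delta_d$ extra coordinates of $\xi$. By the central limit theorem,
$$n\sigma^{-2}\{\mathrm{CV}_\alpha(m)-\mathrm{CV}_{\alpha_0}(m)\}\to(1-2\kappa)\chi^2(\delta_d)+\Big(2\kappa+\frac c{1-c}\Big)\delta_d$$
in distribution. The limit law is continuous, and the theorem follows. $\square$

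*Remark.* Let the errors be bounded, $m=o(n^{1/2})$ and $\kappa=1$. Following Le Cam's discretization device, round the leading term of (3) to the lattice $\eta_nn^{-1/2}\mathbb Z^{d_\alpha}$, add $\theta_\alpha^0$ and normalize. If $\eta_n\to0$, the result satisfies (3) with $\max_s|\delta^s|=o_p(n^{-1/2})$. The leading term varies by only $O(m/n)$ over the splits. If $\eta_n\to0$ slowly enough, the central limit theorem thus shows that all splits give the same value with probability tending to one. Step 2 still applies, and (11) becomes $-|\bar\xi|^2+o_p(1/n)$. The probability in Theorem 1 then tends to zero, so the theorem fails without (4).

From now on, we work on the event that the empty set and all singletons are regular for the smoothers concerned. It depends only on the covariates, and its probability tends to one. With probability tending to one, all leave-one-out estimates also lie in $B$.

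**LEMMA 4.** *Under the conditions of Theorem 2, $\operatorname{var}_l(\hat\theta_\beta^{\setminus l})=O_p(n^{-2})$.*

*Proof.* We work in model $\beta$. We show that $S$ in (2) has a nondegenerate slope, and that deleting an observation changes it by order $1/n$.

We have $ha_i'=\sum_jv_{ij}Y_j$ and $\rho_i=\sum_ju_{ij}Y_j$, where $v_{ij}$ is the second entry of $G_i^{-1}z_{ij}K_{ij}$ and
$$u_{ij}=K_{ij}(X_{ji}-N_iG_i^{-1}z_{ij}),\qquad N_i=\sum_jK_{ij}X_{ji}z_{ij}^\top.$$
Both sets of weights satisfy (5), by the last paragraph of the proof of Lemma 1. By (7), $\tau_i:=h\{a_i'-g'(T_i)\}=\sum_jv_{ij}y_{ij}$ and $\rho_i=\sum_ju_{ij}y_{ij}$. Lemmas 2 and 3 therefore give
$$\sup|\tau_i|+\sup|\rho_i|\lesssim h^2,\qquad[\tau_i]+[\rho_i]\lesssim1,\qquad[\rho_i+g'(T_i)\Sigma_i\Delta]\lesssim h,$$
where $\Sigma_i=\sum_ju_{ij}^0X_{ji}^\top=f_i\operatorname{cov}(X_\beta\mid T=T_i)+o_p(1)$ by (6). Now
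$$nS=\sum_{i\in\mathcal A}\{g'(T_i)\rho_i+\tau_i\rho_i/h\}.\tag{12}$$
The product rule for $[\,\cdot\,]$ yields $[S+H\Delta]=o_p(1)$, where, with $f$ the density of $T$,
$$H=E\{1(X\in A)f(T)g'(T)^2\operatorname{cov}(X_\beta\mid T)\}.$$

If $a^\top Ha=0$, then $a^\top V_\beta=0$ almost surely on $\{X\in A\}$. By Assumption A5, the null space of $H$ is thus spanned by $\theta_\beta^0$. Unit vectors $\theta,\theta'\in B$ satisfy $|(\theta-\theta')^\top\theta_\beta^0|\le r|\theta-\theta'|$, so $|\theta-\theta'|\le C|H(\theta-\theta')|$. With probability tending to one, all such pairs therefore satisfy
$$|\theta-\theta'|\le C\{|S(\theta)|+|S(\theta')|+n^{-1}\}.\tag{13}$$

Deleting observation $l$ affects $O(h^{-4})$ centres $i$. For each, $G_i^{-1}$ and $N_i$ change by $O(h^4)$. Hence $u_{ij}$ and $v_{ij}$ change by $O(h^8)$ for $j\ne l$, and by $O(h^4)$ for $j=l$. Uniformly on $B$, $\tau_i$ and $\rho_i$ then change by at most $Ch^4\zeta_l$, where
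$$\zeta_l=|Y_l|+h^4\sum_{j:|T_j-T_l|\le Ch}|Y_j|,\qquad E\zeta_l^2\le C.$$
Put $\Lambda^2=\sum_{i\in\mathcal A}(\sup\tau_i^2+\sup|\rho_i|^2)=\tilde O_p(nh^4)$. The deleted version of (12) vanishes at $\hat\theta_\beta^{\setminus l}$, so Cauchy–Schwarz gives
$$n|S(\hat\theta_\beta^{\setminus l})|\le C\zeta_l(1+h\Lambda+h^3\zeta_l)+C(1+\Lambda/h)1(l\in\mathcal A)\sup|\rho_l|.$$
The last term accounts for the lost centre $l$. Its root mean square over $l$ is $\tilde O_p(n^{1/2}h^3)=o_p(1)$, and $h\Lambda$ and $h^3\max_l\zeta_l$ obey the same bound. Thus $n^{-1}\sum_l|S(\hat\theta_\beta^{\setminus l})|^2=O_p(n^{-2})$. To finish, square (13) and average over all pairs of leave-one-out estimates. $\square$

***Proof of Theorem 2.*** Consider a correct smoother, with $s=\{i\}$ for the fit at $i$. In Lemma 2 put $D_i=\hat V_i^\top\Delta+R_i$, so that $\lambda(D_i)\le C$ and $\sup|D_i|\lesssim n^{-1/2}$. Evaluate $D_i$ at $\hat\theta_\alpha^{\setminus i}$ and sum over $i\in\mathcal A$. Then $\sum D_i^2=\tilde O_p(1)$ and $\sum e_iD_i=\tilde O_p(n^{1/2}h^2)$. Lemmas 3 and 4, with (8) for $m=1$, give $\sum\varepsilon_iD_i=\tilde O_p(1)$. All three sums are $o_p(nh^4)$, so to this order the index may be treated as known.

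Write $e=b+P\varepsilon$, where $b_i=\sum_jw_{ij}^0Q_{ij}$ and $P=(w_{ij}^0)$, with zero rows outside $\mathcal A$. We obtain
$$n'\mathrm{CV}-\sum_{i\in\mathcal A}\varepsilon_i^2=|b|^2+2b^\top(P-I)\varepsilon+\varepsilon^\top(P^\top P-2P)\varepsilon+o_p(nh^4).$$
By (5), $P$ has bounded absolute row and column sums, and hence bounded operator norm. Also $|b|^2+\operatorname{tr}(P^\top P)\le Cnh^4$. The linear term and the off-diagonal part of the quadratic form therefore have conditional mean zero and variance $O(nh^4)$. Both are $o_p(nh^4)$.

Since $P$ has zero diagonal, the diagonal part is $\sum_j\pi_j\varepsilon_j^2$, with $\pi_j=\sum_i(w_{ij}^0)^2\le Ch^4$. Truncating $\varepsilon_j^2$ at $y=n^{1/4}$ and centring conditionally gives
$$E\Big|\sum_j\pi_j(\varepsilon_j^2-\sigma^2)\Big|\le Ch^4\big[yn^{1/2}+nE\{\varepsilon^21(\varepsilon^2>y)\}\big]=o(nh^4).$$
Consequently
$$n'\mathrm{CV}=\sum_{i\in\mathcal A}\varepsilon_i^2+M+o_p(nh^4),\qquad M=|b|^2+\sigma^2\operatorname{tr}(P^\top P).\tag{14}$$
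Each row of $P$ indexed by $\mathcal A$ sums to one and has $O(h^{-4})$ nonzero entries. By Cauchy–Schwarz, $n'h^4/C\le M\le Cnh^4$.

*Part* (i). The separated smoother is correct, so (14) gives $\mathrm{CV}_{\alpha,d}\to\sigma^2$ in probability. Uniformly on $B$, the other fit differs from $\sum_jw_{ij}^0g(T_j)$ by at most
$$Crh^3\sum_{j:|Z_j-Z_i|\le Ch}|Y_j|+\Big|\sum_jw_{ij}^0\varepsilon_j\Big|,$$
whose root mean square is $O(r/h+h^2)=o(1)$. By (6), the bounded quantity $\sum_jw_{ij}^0g(T_j)$ equals $E(Y\mid Z=Z_i)+o_p(1)$. Hence $\mathrm{CV}_\alpha$ converges in probability to the expectation in Assumption A6, which exceeds $\sigma^2$.

*Part* (ii). Both smoothers are correct. If $x_d$ is continuous, then $h_1/h\to\infty$, and the result follows from (14) and the bounds on $M$.

If $x_d$ is discrete, the bandwidths agree and $nh^4\asymp1/h$. In the kernel window, $Q_{ij}=\{g''(T_i)/2+o(1)\}(T_j-T_i)^2$. For either smoother, (6) gives
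$$h^{-2}b_i=\tfrac12g''(T_i)+o_p(1),\qquad nh\sum_j(w_{ij}^0)^2=f_i^{-1}\int K^2+o_p(1).$$
The bias terms thus cancel to first order. Writing $f(t,v)$ for the density of $(T,x_d)$, we obtain
$$n'h(\mathrm{CV}_{\alpha,d}-\mathrm{CV}_\alpha)\to\sigma^2\Big(\int K^2\Big)E\left[1(X\in A)\left\{\frac1{f(T,x_d)}-\frac1{f(T)}\right\}\right]$$
in probability. The limit is positive, because on $\{X\in A\}$ the sum $f(T)=\sum_vf(T,v)$ has at least two positive terms, by Assumption A7. $\square$
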